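\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Emb}{\textit{Emb}}
\newcommand{\Lab}{\textit{Lab}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\cl}{cl}

\title{Modelling Attribute Dependencies with ReLU Embeddings:\\ Tight Dimension Bounds for Monotonic and Cumulative Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entities are often embedded by averaging the vectors of their known attributes. Schockaert (2021) proved that if a ReLU is applied to this average, the predicted attributes can be made to follow any propositional knowledge base, and also any stratified knowledge base of defaults. For $n$ attributes, these constructions use about $2^n$ dimensions in the worst case. We study how many dimensions this strategy really needs, allowing arbitrary real coordinates. For propositional knowledge bases, the worst case is $\Theta(2^n/n^{5/2})$. For stratified knowledge bases with $k\leq\sqrt n$ strata, it is $\Theta(k2^n/n^{5/2})$. We also show that the strategy can model every cumulative consequence operator on non-empty sets of attributes, with worst-case dimension $\Theta(2^n\log n/n^2)$. This determines the worst case for an unrestricted number of strata up to a factor $\log n$. Our upper bounds use the original model, with one vector per attribute and no bias terms. The lower bounds hold even with separate output vectors and thresholds.
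\end{abstract}

\section{Introduction}
Suppose that we embed an entity by pooling the vectors of the attributes it is known to have, and then use this embedding to predict further attributes. The attribute vectors then act as a knowledge base. They may predict \emph{flies} from \emph{bird}, for instance, and withdraw this prediction once \emph{penguin} is added. \citet{S21} asked which knowledge bases can be represented in this way, and found that averaging followed by a linear classifier already fails on two Horn rules. The central positive result of that paper (Propositions 1 and 4) is that applying a ReLU to the average removes this limitation, both for classical entailment and for ranked default reasoning. The proofs spend one coordinate on each possible world, and thus need about $2^n$ dimensions for $n$ attributes in the worst case. They leave open how much of this cost is inherent.

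Several other works bear on this question. \citet{S24} derived lower bounds on dimensionality from the epistemic pooling principle, which constrains pooling throughout the embedding space and is not imposed here. \citet{R07} used formal concept analysis to encode closure operators in networks with one hidden layer. From that perspective, it is natural to use one coordinate for each meet-irreducible closed set, of which there are $O(2^n/\sqrt n)$ \citep{K76}. Closest to our techniques is the work on covering subsets of $\{0,1\}^n$ exactly by hyperplanes. \citet{A21} proved that $O(2^n/n)$ hyperplanes suffice, and \citet{J26} recently obtained the optimal bound $O(2^n/n^2)$. Applying the latter result to each attribute in turn gives a ReLU network with $O(2^n/n)$ hidden units, provided that biases and independent output weights are allowed.

In this paper, we show that logical structure permits a substantial further saving. Every propositional knowledge base can be simulated in $O(2^n/n^{5/2})$ dimensions, without any change to the embedding strategy, and this is optimal. The lower bound already holds when only one attribute has to be predicted. In the worst case, predicting all $n$ attributes thus costs only a constant factor more than predicting one. The proof has three ingredients: a way of sharing coordinates among many predicted attributes, a covering result for convex families of sets, and a way of realising such covers when the same vectors are used for pooling and for prediction.

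For non-monotonic reasoning, we find that the worst-case dimension grows linearly with the number of strata until there are $\sqrt n$ of them. Further strata add at most a factor $O(\log n)$. We obtain the latter fact from a tight bound for the larger class of cumulative operators. We do not determine whether the logarithmic factor is needed for stratified knowledge bases themselves.

\section{Problem Setting}
Let $\A$ be a set of $n$ attributes. We identify sets with their indicator vectors, writing $\one_S$ when the vector is to be stressed, and we abbreviate $S\cup\{a\}$ and $S\setminus\{a\}$ to $S+a$ and $S-a$. Logarithms are in base 2, all implied constants are absolute, and $n$ is assumed to be sufficiently large.

\paragraph{Embedding and Labelling Functions} An $m$-dimensional embedding assigns a vector $\mathbf a\in\mathbb R^m$ to each $a\in\A$. Following \citet{S21}, for $\emptyset\neq S\subseteq\A$ we let
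\[
\Emb(S)=\frac1{|S|}\sum_{a\in S}\mathbf a,\qquad \Lab(\mathbf e)=\{b\in\A\mid \relu(\mathbf e)\cdot\mathbf b\geq0\}.
\]

\paragraph{Consequence Operators} An \emph{operator} $F$ maps every non-empty $S\subseteq\A$ to a set with $S\subseteq F(S)\subseteq\A$. An embedding \emph{simulates} $F$ if $\Lab(\Emb(S))=F(S)$ for all non-empty $S$. We write $\dim F$ for the least dimension of such an embedding.

A propositional knowledge base $K$ over $\A$ defines the operator $F_K(S)=\{b\mid K\cup S\models b\}$. A stratified knowledge base with $k$ strata is a list of formulas $\Sigma=(\alpha_1,\dots,\alpha_k)$. Put $K_j=\{\alpha_1,\dots,\alpha_j\}$, with $K_0=\emptyset$. Then $F_\Sigma(S)=F_{K_j}(S)$, where $j$ is the largest index for which $K_j\cup S$ is consistent. This is the ranked semantics \citep{LM92} used by \citet{S21}. Finally, an operator is \emph{cumulative} if
\[
S\subseteq T\subseteq F(S)\quad\Longrightarrow\quad F(T)=F(S),
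\]
which expresses the postulates of Cut and Cautious Monotonicity \citep{KLM90} for conjunctions of attributes. Each $F_\Sigma$ is cumulative. Indeed, if $S\subseteq T\subseteq F_{K_j}(S)$, then $K_j\cup S$ and $K_j\cup T$ have the same models, while any $K_i$ that is inconsistent with $S$ is inconsistent with $T$.

\paragraph{Results} We prove the following theorem, which is compared with the original constructions in Table~\ref{tab}.

\begin{theorem}\label{main}
The maximum of $\dim F$ is
\begin{enumerate}
\item[(a)] $\Theta(2^n/n^{5/2})$ over the operators of propositional knowledge bases;
\item[(b)] $\Theta(k2^n/n^{5/2})$ over the operators of stratified knowledge bases with $k$ strata, uniformly for $1\leq k\leq\sqrt n$;
\item[(c)] $\Theta(2^n\log n/n^2)$ over cumulative operators;
\item[(d)] $\Theta(2^n/n)$ over all operators.
\end{enumerate}
The lower bounds remain valid if the labelling condition is relaxed to $\relu(\mathbf e)\cdot\tilde{\mathbf b}\geq\lambda_b$, with arbitrary vectors $\tilde{\mathbf b}$ and thresholds $\lambda_b$.
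\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
\textbf{Dependencies} & \textbf{\citet{S21}} & \textbf{Upper bound} & \textbf{Lower bound}\\
\midrule
Propositional & $2^n$ & $2^n/n^{5/2}$ & $2^n/n^{5/2}$\\
Stratified, $k\leq\sqrt n$ & $2^n$ & $k2^n/n^{5/2}$ & $k2^n/n^{5/2}$\\
Stratified, $k$ unrestricted & $2^n$ & $2^n\log n/n^2$ & $2^n/n^2$\\
Cumulative & -- & $2^n\log n/n^2$ & $2^n\log n/n^2$\\
Any $F$ with $S\subseteq F(S)$ & -- & $2^n/n$ & $2^n/n$\\
\bottomrule
\end{tabular}
\caption{Worst-case dimension for averaging with ReLU labelling, up to constant factors.\label{tab}}
\end{table}

\section{Monotonic Reasoning}
We begin with lower bounds in Section~\ref{secLower}. Section~\ref{secGates} reduces the design of embeddings to a covering problem, Section~\ref{secConvex} solves this problem for convex families, and Section~\ref{secMon} applies the solution to knowledge bases.

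\subsection{Limitations of Low-Dimensional Embeddings}\label{secLower}
Our lower bounds use the standard method of counting sign patterns. If $M\geq\nu\geq2$, then $M$ real polynomials of degree at most $D$ in $\nu$ variables realise at most
\begin{equation}\label{signs}
(50DM/\nu)^\nu
\end{equation}
sign patterns in $\{-,0,+\}^M$ \citep[Theorem 6.2.1]{M02}.

\begin{lemma}\label{count}
If $R$ different operators can each be simulated in at most $m$ dimensions, then $m=\Omega(\log R/n^2)$. This also holds with separate output vectors and thresholds.
\end{lemma}
\begin{proof}
Since $R\leq2^{n2^n}$, we may assume $m\leq2^n$. After padding with zeros, each embedding is described by $\nu=2nm+n$ real variables. The coordinates of the vectors $\Emb(S)$ are at most $m2^n$ linear forms in these variables. Once their signs are fixed, the quantities $\relu(\Emb(S))\cdot\tilde{\mathbf b}-\lambda_b$ are at most $n2^n$ polynomials of degree at most 2, whose signs determine the operator. Pad both lists to length $M=3n4^n$ and apply \eqref{signs} twice. This gives $R\leq(100M)^{2\nu}=2^{O(n^2m)}$.
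\end{proof}

\noindent \citet{S21} found two other strategies that can simulate all propositional knowledge bases. One pools with the Hadamard product and predicts $b$ when $\mathbf e\cdot\tilde{\mathbf b}\geq\lambda_b$. The other, based on order embeddings, pools with the coordinate-wise maximum and predicts $b$ when $\mathbf b\leq\mathbf e$ in all coordinates. We include them for comparison.

\begin{proposition}\label{lowerMon}
There is a propositional knowledge base $K$ with $\dim F_K=\Omega(2^n/n^{5/2})$. For the Hadamard and order strategies, the worst-case dimensions are $\Omega(2^n/(n^{3/2}\log n))$ and $\Omega(2^n/\sqrt n)$, respectively.
\end{proposition}
\begin{proof}
Fix $b\in\A$, let $n_0=\lfloor(n-1)/2\rfloor$, and consider the $M=\Theta(2^n/\sqrt n)$ subsets of $\A-b$ of size $n_0$. For any family $\mathcal G$ of such sets, let $K=\{\bigwedge S\rightarrow b\mid S\in\mathcal G\}$. Among these $M$ sets, precisely those in $\mathcal G$ entail $b$. We obtain $2^M$ operators, and Lemma~\ref{count} gives the first claim.

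With the Hadamard strategy, the scores of $b$ on these sets are $M$ polynomials of degree at most $n$ in $\nu=nm+1$ variables. Either $\nu>M$, or \eqref{signs} gives $M/\nu\leq\log(50nM/\nu)$. In both cases $M/\nu=O(\log n)$.

For the order strategy, let $K$ consist of the rules $\bigwedge S\rightarrow b$ with $S\subseteq\A-b$ and $|S|=n_0+1$. Each of the $M$ sets of size $n_0$ needs a coordinate in which all its attributes are strictly below $\mathbf b$. Two sets cannot share this coordinate, since their union entails $b$. Hence $m\geq M$.
\end{proof}

\subsection{Building Embeddings from Flats}\label{secGates}
A \emph{flat} is a non-empty intersection of a Boolean cube with an affine subspace. Single points, subcubes and Cartesian products of flats are flats. A set $P$ is also a flat if each $p\in P$ has a \emph{private coordinate}, in which it differs from all other points of $P$. Indeed, this coordinate of an affine combination $\sum_p\lambda_pp$ equals $\lambda_p$ or $1-\lambda_p$. If the combination lies in the cube, each $\lambda_p$ is therefore 0 or 1, and exactly one of them is 1.

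For the rest of the paper, fix a partition of $\A$ into ten \emph{blocks} of size $\lfloor n/10\rfloor$ or $\lceil n/10\rceil$. A \emph{gate} is a pair $(P,u)$, where $u\in\mathbb R^\A$ and $P\subseteq\{0,1\}^\A$ is a flat whose points all agree on some block. The \emph{score} of a list of gates is the function
\[
f(S)=\sum_{(P,u):\,S\in P}u.
\]
The next lemma shows that a gate costs only eight dimensions, even though our embeddings have neither biases nor separate output vectors.

\begin{lemma}\label{gates}
If $f$ is the score of $t$ gates, then the operator $S\mapsto S\cup\{b\mid f(S)_b\geq0\}$ can be simulated in $8t+O(2^{0.9n})$ dimensions.
\end{lemma}
\begin{proof}
Throughout, $s=\one_S$ ranges over the non-zero points of the cube, and $[\cdot]$ denotes the indicator of a condition. For $w\in\mathbb R^\A$, put $g_w(s)=\relu(w\cdot s)\,w$. If $w_i$ lists the $i$th coordinates of the attribute vectors, then
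\begin{equation}\label{rows}
|S|\,\relu(\Emb(S))\cdot\mathbf b=\sum_{i=1}^m g_{w_i}(s)_b.
\end{equation}
We first construct a suitable sum of terms $\pm g_w$, and then remove the minus signs.

\emph{Step 1: linear subspaces.} Let $L\subseteq\mathbb R^\A$ be a linear subspace, $u\in\mathbb R^\A$ and $v=\one_{\{a\}}$ for some $a\in\A$. We claim that
\begin{equation}\label{gadget}
s\mapsto[s\in L]\,\bigl(s_a u+(u\cdot s)v\bigr)
\end{equation}
is a sum of eight terms $\pm g_w$. By scaling a generic vector of $L^\perp$, we find $w\in L^\perp$ such that $|w\cdot s|>n$ for all $s\notin L$. Let $w^\pm=w\pm\one_\A$. Then $w^\pm\cdot s$ is never zero, and $[w^+\cdot s>0]-[w^-\cdot s>0]=[s\in L]$. Let $z$ be a positive multiple of $w^+$ or $w^-$, so large that adding $u$, $v$ or $u+v$ to $z$ does not change the sign of any $z\cdot s$. Then
\[
g_{z+u+v}(s)-g_{z+u}(s)-g_{z+v}(s)+g_z(s)=[z\cdot s>0]\,\bigl((v\cdot s)u+(u\cdot s)v\bigr).
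\]
Subtracting the identity for $w^-$ from the one for $w^+$ proves the claim.

\emph{Step 2: gates.} Call $s$ \emph{exceptional} if it vanishes on some block. There are $O(2^{0.9n})$ such points. Consider a gate $(P,u)$ whose points equal $\beta$ on the block $B$. If $\beta=0$, all its points are exceptional and we ignore it. Otherwise, use \eqref{gadget} with $L$ the linear span of $P$ and with $a\in\beta$. A linear combination of points of $P$ equals $\lambda\beta$ on $B$, where $\lambda$ is the sum of the coefficients. A cube point in $L$ thus has $\lambda=0$ and is exceptional, or has $\lambda=1$ and lies in $P$. Since $a\in S$ whenever $s\in P$, coordinate $b$ of \eqref{gadget} equals $[s\in P]u_b$ for all non-exceptional $s$ and all $b\notin S$.

Add up these functions over the gates. Then, for each exceptional $s$, use \eqref{gadget} once more with $L=\mathbb Rs$ and some $a\in S$. By choosing $u$, we can correct all coordinates $b\notin S$ at $s$ without affecting any other point. We obtain a sum $G$ of $8t+O(2^{0.9n})$ terms $\pm g_w$ such that $G(s)_b=f(S)_b$ whenever $b\notin S$.

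\emph{Step 3: signs.} We have $g_w(s)+g_{-w}(s)=ww^{\top}s$. Replacing each term $-g_w$ by $g_{-w}$ therefore turns $G(s)$ into $G(s)+Cs$ for a symmetric matrix $C$. Choose $\mu$ larger than every eigenvalue of $C$ and every $|G(s)_b|$, and write $\mu I-C=\sum_{j=1}^nv_jv_j^\top$. Adding the $2n$ terms $g_{v_j}$ and $g_{-v_j}$ gives $G(s)+\mu s$. Coordinate $b$ of this vector is positive if $b\in S$, and equals $f(S)_b$ otherwise. The result follows from \eqref{rows}.
\end{proof}

\subsection{Partitioning Convex Families}\label{secConvex}
A family $E\subseteq\{0,1\}^q$ is \emph{convex} if $x\subseteq y\subseteq z$ and $x,z\in E$ imply $y\in E$. We want to partition such families into few flats. The families of interest have average density $O(1/\sqrt q)$, so the general bound $O(2^q/q^2)$ of \citet{J26} is not sufficient. We will find large flats as products, by grouping slices of the cube that contain a common pattern. This grouping idea goes back to the circuit constructions of \citet{L58}. One factor of the product comes from the following observation.

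\begin{lemma}\label{shatter}
Every $W\subseteq\{0,1\}^d$ with $|W|>2^{d/2}$ contains a flat with at least $d/10$ points.
\end{lemma}
\begin{proof}
The Sauer--Shelah lemma \citep{Sa72,Sh72} states that if $|W|>\sum_{i\leq j}\binom di$, then $W$ projects onto $\{0,1\}^J$ for some set $J$ of $j+1$ coordinates. It applies with $j=\lfloor d/10\rfloor$, because the binary entropy of $1/10$ is less than $1/2$. For each unit vector of $\{0,1\}^J$, choose a point of $W$ that projects to it. The chosen points have private coordinates.
\end{proof}

\noindent The other factor comes from convexity, which forces the points of $E$ to share many neighbours. Here two points are neighbours if they differ in one coordinate. The same phenomenon underlies the bounds on antichain codes of \citet{G23}.

\begin{lemma}\label{hubs}
There is a constant $C_0\geq1$ such that, for every convex $E\subseteq\{0,1\}^r$, some set $H$ of size at most $|E|+C_02^r/\sqrt r$ contains at least $r/24$ neighbours of each point of $E$.
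\end{lemma}
\begin{proof}
Let $D$ consist of all subsets of members of $E$. A \emph{boundary edge} is a pair of neighbours of which exactly one lies in $D$. Of the $\sum_{z\in D}(r-|z|)$ edges that go upwards from $D$, exactly $\sum_{z\in D}|z|$ stay in $D$. By Cauchy--Schwarz, the number of boundary edges is thus $\sum_{z\in D}(r-2|z|)\leq2^r\sqrt r$.

Let $H$ consist of $E$, the points on at least $r/24$ boundary edges, and the points of weight below $r/3+1$ or above $2r/3-1$. The second group has at most $48\cdot2^r/\sqrt r$ members. The third has $O(2^r/r)$ members by Chebyshev's inequality.

Let $e\in E$. If $|e|\notin[r/3,2r/3]$, all its neighbours lie in $H$. We are also done if $e$ has at least $r/6$ neighbours in $E$. In the remaining case, both $e$ and $I=\{a\notin e\mid e+a\notin E\}$ have at least $r/6$ elements. For $a\in I$ and $b\in e$ we have $e-b\in D$, while $e+a\notin D$ by convexity. Hence $e+a-b$ forms a boundary edge either with $e+a$ or with $e-b$. One of these alternatives holds for at least half of the pairs $(a,b)$. If it is the first, then for at least a quarter of the $a\in I$ it holds for at least a quarter of the $b\in e$. This gives at least $r/24$ neighbours $e+a$ that each lie on at least $r/24$ boundary edges. If it is the second, the same argument applies to the neighbours $e-b$.
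\end{proof}

\begin{proposition}\label{convex}
Every convex $E\subseteq\{0,1\}^q$ can be partitioned into $O\bigl((|E|+2^q/\sqrt q)/q^2\bigr)$ flats.
\end{proposition}
\begin{proof}
We may assume that $q$ is large. Put $r=\lfloor q/10\rfloor$ and $h=|E|+C_02^q/\sqrt r$. Write points as $(x,z)\in\{0,1\}^{q-r}\times\{0,1\}^r$, and in this proof only count neighbours with the same $x$. Applying Lemma~\ref{hubs} for each $x$ gives a set $H$ with $|H|\leq h$ that contains at least $r/24$ neighbours of each point of $E$. We first show:
\begin{quote}
$(*)$ Every $E'\subseteq E$ of size $ph$, where $p\geq48/r$, contains a flat with $\Omega(\sqrt p\,q^2)$ points.
\end{quote}
Note that $E'$ need not be convex.

For $y\in H$, let $d(y)$ count its neighbours in $E'$. Then $Z=\sum_{y\in H}d(y)\geq rph/24\geq2h$, so
\[
\sum_{y\in H}d(y)(d(y)-1)\geq\frac{Z^2}h-Z\geq\frac{Z^2}{2h}\geq\frac{pr^2|E'|}{1152}.
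\]
For $e\in E'$, let $G_e$ be the graph on the last $r$ coordinates in which $\{a,b\}$ is an edge if flipping $a$ and $b$ in $e$ gives a point of $E'$. Write $|G_e|$ for its number of edges, and put $\eta=p/4608$. Two distinct points have at most two common neighbours, so $\sum_e|G_e|\geq2\eta r^2|E'|$. Call $e$ \emph{rich} if $|G_e|\geq\eta r^2$. Since $|G_e|\leq r^2$, the number of rich points is at least
\[
\eta|E'|\geq h/(2r^2)\geq2^q/q^3.
\]

Let $t=\lceil\sqrt\eta\,r/4\rceil$. We look for one star or matching $\Gamma$ with $t$ edges that is contained in many of the graphs $G_e$. Suppose first that, for at least half of the rich points, $G_e$ has a vertex of degree at least $\sqrt\eta\,r$. Each of these graphs contains a star with $t$ edges. There are at most $r2^r$ stars, so one of them occurs for a fraction at least $1/(r2^r)$ of these points.

Otherwise, at least half of the rich points have all degrees in $G_e$ below $\sqrt\eta\,r$. Fix such a point, and draw $t$ two-element sets of coordinates independently and uniformly. If the first $j<t$ form a matching in $G_e$, they meet at most $2j\sqrt\eta\,r\leq\eta r^2/2$ of its edges. The next draw therefore extends the matching with probability at least $\eta$. Hence all $t$ draws form a matching in $G_e$ with probability at least
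\[
\eta^t\geq\eta\,2^{-(r/4)\sqrt\eta\log(1/\eta)}\geq\eta\,2^{-r/2}\geq2^{-r},
\]
where we used $\sqrt\eta\log(1/\eta)\leq2$ and $\eta\geq1/(96r)$. By averaging, one matching occurs for a fraction at least $2^{-r}$ of these points.

In both cases we obtain a graph $\Gamma$ that is contained in $G_e$ for at least $2^{q-r}/q^4$ points $e=(x,z)$. Fix the most frequent value of $z$. The corresponding values of $x$ form a set of size at least $2^{q-2r}/q^4>2^{(q-r)/2}$. By Lemma~\ref{shatter}, this set contains a flat $U$ with at least $(q-r)/10$ points. Let $V$ consist of the $t$ points obtained from $z$ by flipping both ends of an edge of $\Gamma$. As $\Gamma$ is a star or a matching, these points have private coordinates. Thus $U\times V$ is a flat contained in $E'$, which proves $(*)$.

Now remove flats from $E$ one at a time, using $(*)$ for as long as it applies. While the remaining set has $2^{-i-1}<p\leq2^{-i}$, we remove $O(2^{-i/2}h/q^2)$ flats. Summing over $i\geq0$ gives $O(h/q^2)$. Fewer than $48h/r$ points then remain. By Lemma~\ref{shatter}, another $O(h/q^2)$ flats leave at most $2^{q/2}$ points, which we take as singletons.
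\end{proof}

\subsection{Modelling Monotonic Dependencies in Optimal Dimension}\label{secMon}
Treating the predicted attributes one by one would lose a factor $n$. We avoid this by letting each gate serve a whole block $Y$. Put $N=|Y|$, and call a set $v\subseteq\A\setminus Y$ a \emph{context}. Given a knowledge base $K$ and $y\subseteq Y$, let
\[
\cl_v(y)=\{b\in Y\mid K\cup v\cup y\models b\}.
\]
We call $y$ \emph{critical} for $v$ if
\begin{enumerate}
\item[(i)] $K\cup v\cup y$ is consistent and $\cl_v(y)=y$; and
\item[(ii)] either $y=Y$, or some $b\in Y\setminus y$ belongs to $\cl_v(y+a)$ for every $a\in Y\setminus y$.
\end{enumerate}
The critical sets other than $Y$ are the meet-irreducible closed sets of $\cl_v$. The last part of the next lemma is accordingly a weak form of a theorem of \citet{K76}, for which we include a short proof.

\begin{lemma}\label{critical}
Critical sets have the following properties.
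\begin{enumerate}
\item For each $y$, the contexts for which $y$ is critical form a convex family.
\item Let $y_0\subseteq Y$ and $b\in Y$. Then $K\cup v\cup y_0$ is consistent iff some $y\supseteq y_0$ is critical for $v$. Moreover, $b\notin\cl_v(y_0)$ iff some such $y$ omits $b$.
\item Each context has $O(2^N/\sqrt N)$ critical sets.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 holds because (i) is preserved when $v$ shrinks, and (ii) is preserved when $v$ grows.

In part 2, both ``if'' directions follow from (i). If $b\notin\cl_v(y_0)$, take a maximal $y\supseteq y_0$ with $b\notin\cl_v(y)$. Then $K\cup v\cup y$ is consistent and $b\notin y$, while maximality gives $\cl_v(y)=y$ and (ii). If instead $\cl_v(y_0)=Y$ and $K\cup v\cup y_0$ is consistent, then $Y$ is critical.

For part 3, there are only $O(2^N/N)$ sets of size above $2N/3$. For each critical $y$ with $|y|\leq2N/3$, fix an attribute $b(y)$ as in (ii). Every critical proper superset of $y$ contains $b(y)$. Order $Y$ uniformly at random, and consider the event that $y$ is an initial segment and that the position of $b(y)$ exceeds $2N/3$. These events are disjoint: if $y\subsetneq y'$ are both initial segments, then $b(y)\in y'$ has position at most $2N/3$. Each event has probability at least $\frac13\binom N{|y|}^{-1}$. There are thus at most $3\binom N{\lfloor N/2\rfloor}$ of them.
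\end{proof}

\noindent We can now match the lower bound. The construction also detects inconsistency, which will be needed for default reasoning.

\begin{proposition}\label{upperMon}
For every propositional knowledge base $K$, there is a list of $O(2^n/n^{5/2})$ gates whose score $f_K$ satisfies, for all $S$ and $b$,
\[
f_K(S)_b\ \begin{cases}
=0&\text{if $K\cup S$ is inconsistent,}\\
>0&\text{if $K\cup S$ is consistent and entails $b$,}\\
<0&\text{if $K\cup S$ does not entail $b$.}
\end{cases}
\]
Consequently, $\dim F_K=O(2^n/n^{5/2})$.
\end{proposition}
\begin{proof}
For each block $Y$, choose another block $B$, and let $X=\A\setminus(B\cup Y)$ and $q=|X|$. For $\beta\subseteq B$ and $y\subseteq Y$, the family
\[
E_{\beta,y}=\{x\subseteq X\mid y\text{ is critical for }\beta\cup x\}
\]
is convex by Lemma~\ref{critical}. Partition it using Proposition~\ref{convex}. For each flat $P$ in the partition, create the gate
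\[
\bigl(\{\beta\}\times P\times\{y'\mid y'\subseteq y\},\ \ \one_y-2^n\one_{Y\setminus y}\bigr).
\]
There are $2^{n-q}$ pairs $(\beta,y)$, and $\sum_{\beta,y}|E_{\beta,y}|=O(2^n/\sqrt N)$ by Lemma~\ref{critical}. As $N$ and $q$ are linear in $n$, the number of gates for each of the ten blocks is
\[
O\left(\frac1{q^2}\Bigl(\frac{2^n}{\sqrt N}+2^{n-q}\frac{2^q}{\sqrt q}\Bigr)\right)=O(2^n/n^{5/2}).
\]

Let $b\in Y$. Only the gates created for $Y$ contribute to coordinate $b$. Among these, $S$ belongs to exactly one gate for each $y\supseteq S\cap Y$ that is critical for $S\setminus Y$, and to no others. The contribution is 1 if $b\in y$ and $-2^n$ otherwise. There are fewer than $2^n$ such sets $y$, so part 2 of Lemma~\ref{critical} gives the stated signs. In particular, $f_K(S)_b\geq0$ iff $b\in F_K(S)$, and Lemma~\ref{gates} applies.
\end{proof}

\noindent Propositions~\ref{lowerMon} and~\ref{upperMon} establish Theorem~\ref{main}(a). They also show that, in the worst case over propositional knowledge bases, the Hadamard strategy needs $\Omega(n/\log n)$ times as many dimensions as the ReLU strategy, and order embeddings need $\Omega(n^2)$ times as many.

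\section{Non-Monotonic Reasoning}
We first treat stratified knowledge bases one stratum at a time. We then give a second construction, which only uses cumulativity and is better when there are many strata.

\subsection{Stratified Knowledge Bases}
As in the construction of \citet{S21}, we give priority to more plausible worlds by means of rapidly growing weights. The following result proves Theorem~\ref{main}(b).

\begin{proposition}\label{strata}
Every stratified knowledge base $\Sigma$ with $k\geq1$ strata has $\dim F_\Sigma=O(k2^n/n^{5/2})$. If $k\leq\sqrt n$, then some such $\Sigma$ has $\dim F_\Sigma=\Omega(k2^n/n^{5/2})$.
\end{proposition}
\begin{proof}
Apply Proposition~\ref{upperMon} to $K_0,\dots,K_k$. For any $\Lambda>0$, the function $f=\sum_{i=0}^k\Lambda^if_{K_i}$ is the score of $O(k2^n/n^{5/2})$ gates. Let $j$ be the largest index for which $K_j\cup S$ is consistent. The terms with $i>j$ vanish at $S$, whereas $f_{K_j}(S)_b\neq0$. For sufficiently large $\Lambda$, the sign of $f(S)_b$ is thus that of $f_{K_j}(S)_b$, for all of the finitely many pairs $(S,b)$. Lemma~\ref{gates} gives the upper bound.

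For the lower bound, fix $b$ and let $n_0=\lfloor(n-1)/2\rfloor$. Let $\mathcal M$ consist of the sets $T\subseteq\A-b$ with $n_0\leq|T|<n_0+k$. Since $k\leq\sqrt n$, we have $|\mathcal M|=\Omega(k2^n/\sqrt n)$. Given $\mathcal G\subseteq\mathcal M$, let $\alpha_j$ have exactly one model for each $T\in\mathcal M$ with $|T|\leq n_0+k-j$, namely $T+b$ if $T\in\mathcal G$ and $T$ otherwise. If $S\in\mathcal M$ has size $n_0+k-j$, then $j$ is the largest index consistent with $S$, and the only model of $K_j\cup S$ is the one associated with $S$. Hence $b\in F_\Sigma(S)$ iff $S\in\mathcal G$. This gives $2^{|\mathcal M|}$ operators, and Lemma~\ref{count} applies.
\end{proof}

\subsection{Cumulative and Arbitrary Operators}
Without monotonicity, the relevant families of contexts need not be convex. We use the following substitute for Proposition~\ref{convex}, which is proved in the appendix. For $\ell=1$ it gives the $O(2^q/q^2)$ bound of \citet{J26}; what we need is the dependence on $|E|$.

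\begin{lemma}\label{sparse}
For every $E\subseteq\{0,1\}^q$ and every real $\ell\geq1$, the set $E$ can be partitioned into $O\bigl((\ell|E|+2^{q-\ell})/q^2+2^{q/2}\bigr)$ flats.
\end{lemma}

\noindent This lemma lets us convert short descriptions of an operator into low-dimensional embeddings. Extend $F$ by $F(\emptyset)=\emptyset$. For a block $Y$ of size $N$ and a context $v$, put $F_v(y)=F(v\cup y)\cap Y$. A \emph{tile} is a pair $(Q,T)$, where $Q\subseteq\{0,1\}^Y$ is a flat and $T\subseteq Y$. It \emph{covers} the points of $Q$, and is \emph{valid} for $v$ if $F_v(y)=T$ for all $y\in Q$.

\begin{lemma}\label{tiles}
Let $\lambda\geq1$. Suppose that each block $Y$ has a list of at most $8^N$ tiles $\tau$, with lengths $\ell(\tau)\geq1$ satisfying $\sum_\tau2^{-\ell(\tau)}\leq9\cdot2^N$. Suppose also that, for every context, $\{0,1\}^Y$ can be covered by valid tiles from this list of total length at most $\lambda2^N$. Then $\dim F=O(\lambda2^n/n^2)$.
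\end{lemma}
\begin{proof}
For each block $Y$, choose $B$, $X$ and $q$ as in Proposition~\ref{upperMon}, and fix a cover for each context. For $\beta\subseteq B$ and $\tau=(Q,T)$, let $E_{\beta,\tau}$ contain those $x\subseteq X$ for which the cover of $\beta\cup x$ uses $\tau$. Partition this set by Lemma~\ref{sparse} with $\ell=\ell(\tau)$. For each resulting flat $P$, create the gate $(\{\beta\}\times P\times Q,-\one_{Y\setminus T})$.

Every $S$ belongs to at least one gate for $Y$, and all such gates have $T=F(S)\cap Y$. The score of $b\in Y$ is thus zero if $b\in F(S)$, and negative otherwise. We have $\sum_{\beta,\tau}\ell(\tau)|E_{\beta,\tau}|\leq\lambda2^n$ and $\sum_{\beta,\tau}2^{q-\ell(\tau)}\leq9\cdot2^n$. The number of gates is therefore
\[
O\bigl(\lambda2^n/q^2+2^{|B|}8^N2^{q/2}\bigr)=O\bigl(\lambda2^n/n^2+2^{0.8n}\bigr),
\]
and Lemma~\ref{gates} completes the proof.
\end{proof}

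\noindent For cumulative operators, we will find covers of length $O(\log n)$ per point. To do so, we use the Tur\'an systems of \citet[Theorem 1.1]{P25}: for all $N>j\geq1$, there is a family of at most $\frac{6.239}{j+1}\binom Nj$ subsets of size $j$ of an $N$-element set, such that every subset of size $j+1$ contains a member of the family.

\begin{proposition}\label{cumulative}
Every cumulative operator has $\dim F=O(2^n\log n/n^2)$, and some cumulative operator has $\dim F=\Omega(2^n\log n/n^2)$.
\end{proposition}
\begin{proof}
Fix a block $Y$. For each $T\subseteq Y$, list the tile $(\{T\},T)$ with length $\log N$. For all disjoint $\sigma,I\subseteq T$ with $I\neq\emptyset$, also list
\[
\tau(T,\sigma,I)=\bigl(\{T\setminus(\sigma+a)\mid a\in I\},\,T\bigr),\qquad\text{with length }(|\sigma|+|I|)\log N.
\]
Its points have private coordinates, so this is a tile. There are at most $2^N+4^N$ entries, and $\sum_\tau2^{-\ell(\tau)}\leq2^N(1+(1+2/N)^N)\leq9\cdot2^N$.

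Fix a context $v$. If $y\subseteq y'\subseteq F_v(y)$, then $v\cup y\subseteq v\cup y'\subseteq F(v\cup y)$, and hence $F_v(y')=F_v(y)$. For each $T$ in the range of $F_v$, the family
\[
\Delta_T=\{T\setminus y\mid F_v(y)=T\}
\]
is therefore closed under taking subsets. Moreover, $\sum_T|\Delta_T|=2^N$.

Fix $T$. Let $\mathcal T$ be the union of $\{\emptyset\}$ and of Tur\'an systems on $Y$ for $j=1,\dots,N-1$. After a uniformly random permutation of $Y$, any given set $\sigma$ belongs to $\mathcal T$ with probability at most $7/(|\sigma|+1)$. We can thus choose the permutation such that
\[
\sum_{\sigma\in\Delta_T\cap\mathcal T}|\sigma|\leq7|\Delta_T|.
\]
For each non-empty member of $\Delta_T$, select one way of writing it as $\sigma+a$ with $\sigma\in\mathcal T$ and $a\notin\sigma$. Note that $\sigma\in\Delta_T$. Let $I_\sigma$ collect the attributes $a$ that were selected together with $\sigma$, so that $\sum_\sigma|I_\sigma|=|\Delta_T|-1$. The tile $(\{T\},T)$ and the tiles $\tau(T,\sigma,I_\sigma)$ with $I_\sigma\neq\emptyset$ are valid and cover $F_v^{-1}(T)$. Their total length is at most $8|\Delta_T|\log N$. Lemma~\ref{tiles} now applies with $\lambda=8\log n$.

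For the lower bound, take any matching in the cube $\{0,1\}^\A$ that avoids $\emptyset$. Let $F(S)=S+a$ if $S$ is matched to a larger set $S+a$, and let $F(S)=S$ otherwise. This operator is cumulative, and it determines the matching. Choose $t=2^{n-4}$ disjoint edges successively. At each step there are at least $n2^{n-1}-2tn-n\geq n2^{n-2}$ options. We thus obtain at least $(n2^{n-2})^t/t!\geq(4n)^t$ matchings, and Lemma~\ref{count} gives the result.
\end{proof}

\noindent This proves Theorem~\ref{main}(c). Together with Proposition~\ref{strata} for $k=\lfloor\sqrt n\rfloor$, it also places the worst case over all stratified knowledge bases between $\Omega(2^n/n^2)$ and $O(2^n\log n/n^2)$. It remains to prove part (d). This is the order that the result of \citet{J26} yields for networks with biases and independent output weights, and it turns out that neither is needed.

\begin{proposition}
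Every operator has $\dim F=O(2^n/n)$, and some operator has $\dim F=\Omega(2^n/n)$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{tiles} to the $4^N$ tiles $(\{y\},T)$, each of length $N$, with $\lambda=n$. For the lower bound, apply Lemma~\ref{count} to the class of all operators, which has $\prod_{S\neq\emptyset}2^{n-|S|}=2^{n2^{n-1}-n}$ members.
\end{proof}

\section{Concluding Remarks}
Averaging with ReLU labelling can realise any pattern of predictions that retains the known attributes. The logical properties of this pattern govern the worst-case dimension: cumulativity saves a factor of order $n/\log n$ over arbitrary operators, and classical entailment saves a further factor of order $\sqrt n\log n$. The gap that remains is the factor $\log n$ for stratified knowledge bases with many strata. Our bounds concern exact simulation of the hardest knowledge bases, whose descriptions are exponentially long, and they place no restriction on the size of the coordinates. It would be of interest to understand what can be achieved for succinct knowledge bases, with limited precision, or by embeddings that are learned from data.

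\appendix
\section{Proof of Lemma~\ref{sparse}}
We combine the averaging argument of \citet{KST54} with the fact, due to \citet{O88}, that the span of a few random cube points is unlikely to contain further cube points. We prove the simple version of this fact that we need.

We may assume that $q$ is large. We first show that every $E'\subseteq\{0,1\}^q$ of size $p2^q>2^{q/2}$ contains a flat with $\Omega(q^2/\log(2/p))$ points. Put
\[
r=\lfloor q/10\rfloor,\qquad d=\left\lfloor\frac r{10\log(2/p)}\right\rfloor.
\]
If $d=0$, Lemma~\ref{shatter} already gives such a flat. Otherwise, draw $z_1,\dots,z_d\in\{0,1\}^{2r}$ independently and uniformly, and let
\[
W=\{x\in\{0,1\}^{q-2r}\mid(x,z_i)\in E'\text{ for all }i\}.
\]
By Jensen's inequality, the expected density of $W$ is at least $p^d\geq2^{-r/10}$.

Call the draw \emph{good} if the $z_i$ are linearly independent and their span contains no cube points other than $0,z_1,\dots,z_d$. In that case $\{z_1,\dots,z_d\}$ is a flat with $d$ points. To bound the probability of a bad draw, first reveal the initial $r$ coordinates of each $z_i$. A subspace of dimension $j$ contains at most $2^j$ cube points, since it projects injectively onto some $j$ coordinates. The revealed vectors are therefore linearly dependent with probability at most $2^{d-r}$.

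If they are independent, there are at most $2^d$ vectors $c\in\mathbb R^d$ for which the initial $r$ coordinates of $\sum_ic_iz_i$ lie in $\{0,1\}$. Those with at most one non-zero entry are zero or unit vectors. Any other $c$ has two non-zero entries $c_i,c_j$, and the numbers $0,c_i,c_j,c_i+c_j$ take at least three distinct values. Each of the remaining $r$ coordinates of the combination thus lies in $\{0,1\}$ with probability at most $3/4$, independently of the others. As $d\leq r/10$, the probability of a bad draw is at most
\[
2^d\bigl(2^{-r}+(3/4)^r\bigr)\leq\tfrac12\,2^{-r/10}.
\]
Hence there is a good draw for which $W$ has density at least $\frac12 2^{-r/10}$. By Lemma~\ref{shatter}, this $W$ contains a flat $U$ with at least $(q-2r)/10$ points. Then $U\times\{z_1,\dots,z_d\}\subseteq E'$ is a flat of the required size.

Now let $E$ have density $p_0>0$. Remove such flats until at most $2^{q/2}$ points remain, and take these points as singletons. While the remaining density lies in $(2^{-i-1}p_0,2^{-i}p_0]$, we remove
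\[
O\bigl(2^{-i}|E|(\log(2/p_0)+i+1)/q^2\bigr)
\]
flats. Summing over $i\geq0$, the partition has $O(|E|\log(2/p_0)/q^2+2^{q/2})$ parts. Finally, put $\xi=2^\ell p_0$. Since $\xi\log(1/\xi)\leq1$ for all $\xi>0$, we have
\[
|E|\log(2/p_0)=(\ell+1)|E|+2^{q-\ell}\,\xi\log(1/\xi)\leq2\ell|E|+2^{q-\ell},
\]
which gives the stated bound. \qed

\end{document}
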